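# Length bounds for the spindles of linear integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximity bounds in linear integer optimization can be proved by walking between the apices of an $n$-dimensional spindle over faces of a small dimension $k$. The known walks pass to a smaller spindle after every step. We ask whether one can stay on the original spindle and still use a number of faces that depends only on $n$. Three faces suffice if $n\le 2k+1$. We show that no such number exists in two settings.

- Centrally symmetric spindles, which are the ones that arise in integer optimization, for $n\ge 4k+1$. For walks along edges, dimension five is the least possible, and the number of edges needed can be linear in the number of facets.
- Arbitrary spindles, for $n\ge 3k+2\sqrt{k}+2$.

The symmetric examples rest on a lemma about the tangent planes of a twisted projective plane in $\mathbb R^4$.

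## 1. Introduction.

Let $A$ be an integral $m\times n$ matrix of rank $n$, and let $x^*\in\mathbb R^n$ be non-zero. Denote by $\mathcal C(A,x^*)$ the cone of all $x$ such that each entry of $Ax$ is zero or has the sign of the corresponding entry of $Ax^*$. Put
$$\mathcal S(A,x^*):=\mathcal C(A,x^*)\cap\big(x^*-\mathcal C(A,x^*)\big).$$
This polytope is a *spindle* in the sense of Santos [6]: it has two vertices, called *apices*, such that every facet contains exactly one of them. It is also centrally symmetric, because $x\mapsto x^*-x$ preserves it and exchanges the apices $0$ and $x^*$.

Celaya, Kuhlmann, Paat, and Weismantel used these spindles to improve the proximity bound of Cook, Gerards, Schrijver, and Tardos [2]. Their argument relies on the following fact.

**Theorem 1** (Section 5 in [1]). *Suppose $\mathcal S(A,x^*)$ has dimension $n$, and let $1\le k\le n$. Then some $k$-dimensional face containing $x^*$ meets some $(n-k)$-dimensional face containing $0$.*

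In [1] one moves from $x^*$ to a common point $y^*$ of the two faces and starts again with $\mathcal S(A,y^*)$. This reaches $0$ in at most $\lceil n/k\rceil$ steps. The case $k=1$ corresponds to the proof in [2], and the improvement in [1] uses $k=3$. The later steps use faces of the smaller spindles, which need not lie in low-dimensional faces of $\mathcal S(A,x^*)$.

**Definition 1.** A *$k$-walk* on a spindle $\mathcal S$ is a sequence of faces of dimension at most $k$ such that the first contains one apex, the last contains the other, and consecutive faces intersect. The least number of faces in a $k$-walk is denoted by $\lambda_k(\mathcal S)$.

We study whether the change of spindle is necessary.

**Question.** *Is $\lambda_k(\mathcal S(A,x^*))$ at most $\lceil n/k\rceil$? If not, is it bounded by any function of $n$?*

For $n\le 2k$ the answer is yes, by Theorem 1. Earlier work on spindles was motivated by the Hirsch conjecture. It treats $k=1$ without central symmetry, and it is mostly phrased in terms of the polar polytopes, called prismatoids or drums. Santos [6] found a 5-dimensional spindle with $\lambda_1=6$. Matschke, Santos, and Weibel [5] showed that $\lambda_1$ can grow like the square root of the number of facets. The following is now known.

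**Theorem 2** ([7], Proposition 1.5 in [5], and [3], respectively).

1. *A spindle of dimension $n\le 4$ has $\lambda_1\le n$.*
2. *A 5-dimensional spindle with $f$ facets has $\lambda_1\le f/3+3$.*
3. *There is a family of 5-dimensional spindles for which $\lambda_1$ grows linearly in the number of facets.*

To our knowledge, no centrally symmetric spindle with $\lambda_1>n$ was known. Nor do we know of a family of spindles of fixed dimension, symmetric or not, with $\lambda_2$ unbounded. The examples above do not provide one: by Theorem 5 below, they all have $\lambda_2\le3$, so a product of $r$ of them has $\lambda_2\le 3r$.

Our first result answers the question negatively for every $k$.

**Theorem 3.** *Let $k\ge1$ and $n\ge 4k+1$. For every $L$ there is an $n$-dimensional spindle $\mathcal S(A,x^*)$ with $\lambda_k(\mathcal S(A,x^*))\ge L$.*

For the 3-dimensional faces used in [1], this applies from dimension 13 on. For edges we also determine the order of growth.

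**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large $m$, there is a 5-dimensional spindle $\mathcal S(A,x^*)$ with $A\in\mathbb Z^{m\times5}$ and*
$$\lambda_1(\mathcal S(A,x^*))\ge c\cdot m .$$

By Theorem 2, both the dimension and the order of growth are best possible. Theorem 4 strengthens the result of Davies et al. [3] to centrally symmetric spindles, by a different construction.

Our last result concerns all spindles. It shows that even faces of almost a third of the dimension do not suffice.

**Theorem 5.** *Let $k\ge1$. The following hold:*

1. *Every spindle of dimension $n\le 2k+1$ has $\lambda_k\le 3$.*
2. *If $n\ge 3k+2\lfloor\sqrt k\rfloor+2$, then $\lambda_k$ is unbounded on $n$-dimensional spindles. For $k\in\{1,2,4,8\}$ this holds whenever $n\ge 3k+2$.*

Thus the least dimension in which $\lambda_k$ is unbounded is linear in $k$, with or without central symmetry. For $k=1$ it equals five in both cases. For $k\ge2$ we do not determine its exact value.

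The proofs of Theorems 3 and 4 have three parts. First, in Section 3, we construct a convex body from a projective plane in $\mathbb R^4$. Second, in Section 4, we approximate this body by polytopes. In the resulting spindles, two numbers attached to the facets control the progress of a walk. Third, we combine $k$ such spindles (Section 5), or we refine one so that the two numbers can only change slowly (Section 6). Theorem 5 is proved independently in Section 7.

The computation behind the first part is deferred to Appendix A. Its main step is to exclude parallel tangent planes. Submanifolds of codimension two without parallel tangent spaces are called *skew branes*. Tabachnikov and Tyurina [8] construct skew spheres and tori by perturbing symmetric ones, and our surface is obtained in the same spirit.

**Remark 1.** Our symmetric examples occur in the setting of [1]. They have $x^*=e_n$ and $Ae_n>0$. For a large integer $T$, the polytope $\{x: 0\le TAx\le Ae_n\}$ equals $\mathcal S(TA,e_n/T)$ and is a dilate of $\mathcal S(A,e_n)$. It has an integral right-hand side, and $0$ is its only integer point. Its apices are the linear and the integer optimum for the objective $x_n$. ⋄

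## 2. Basic Definitions and Notation.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $K,K'\subseteq\mathbb R^{n-1}$ be polytopes with $0$ in their interiors. Define
$$\mathcal S[K,K']:=\{(z,t):\ 0\le t\le1,\ z\in tK\cap(1-t)K'\}.$$
This is an $n$-dimensional spindle with *lower apex* $(0,0)$ and *upper apex* $(0,1)$. Its *lower facets* contain the lower apex and correspond to the facets of $K$. Its *upper facets* correspond to the facets of $K'$. We use two elementary facts.

- **(F1)** A face containing neither apex lies in a lower facet and in an upper facet.
- **(F2)** If $(z,t)$ with $t>0$ lies in a $j$-dimensional face containing the lower apex, then $z/t$ lies in a $(j-1)$-dimensional face of $K$. The analogue holds for the upper apex and $K'$.

Fact (F1) holds because a proper face is the intersection of the facets containing it. Fact (F2) holds because the tangent cone at the lower apex is the cone over $K$.

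For a polytope $R\subseteq\mathbb R^{n-1}$ with $0$ in its interior and polar $R^\circ$, put
$$\mathcal S_R:=\mathcal S[R^\circ,-R^\circ]=\{(z,t):\ 0\le t-\langle u,z\rangle\le 1\ \text{ for all vertices } u \text{ of } R\}.$$
If $R$ is rational, then $\mathcal S_R=\mathcal S(A,e_n)$, where $A$ has one row for each vertex $u$ of $R$, namely an integral positive multiple of $(-u,1)$. For vertices $u,u'$ of $R$, define the possibly empty face
$$F(u,u'):=\{(z,t)\in\mathcal S_R:\ \langle u,z\rangle=t,\ \langle u',-z\rangle=1-t\}.$$
If $(z,t)\in F(u,u')$, then $z\neq 0$, the vertex $u$ maximizes $\langle\cdot,z\rangle$ over $R$, and $u'$ minimizes it.

We call $t$ the *level* of $(z,t)$, and we write $t(X)$ for the set of levels of a set $X$. Throughout, we fix the interval
$$W:=[2/5,\,3/5].$$
The levels of the faces in a $k$-walk cover $W$. Hence, if $t(F)\cap W$ has length at most $\eta$ for every face $F$ of dimension at most $k$, then
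$$\lambda_k\ge \frac1{5\eta}.\tag{1}$$

## 3. A Twisted Projective Plane.

Identify $\mathbb R^4$ with $\mathbb C^2$. Represent a point $s\in\mathbb{RP}^2$ by $\pm(\zeta,c)\in\mathbb C\times\mathbb R$ with $|\zeta|^2+c^2=1$, and call $\sigma(s):=|\zeta|^2$ its *latitude*. For $\varepsilon\in\mathbb R$, define the smooth map
$$\varphi:\mathbb{RP}^2\to\mathbb C^2,\qquad \varphi(s):=\big(2c\,\zeta,\ \zeta^2\,\mathrm e^{\mathrm i\varepsilon|\zeta|^2}\big).$$
The latitude of $s$ is the modulus of the second coordinate of $\varphi(s)$. The image of $\varphi$ is invariant under the rotations
$$\rho_\theta(z_1,z_2):=(\mathrm e^{\mathrm i\theta}z_1,\ \mathrm e^{2\mathrm i\theta}z_2).$$
For $z\in\mathbb C^2$ let $\varphi_z(s):=\langle z,\varphi(s)\rangle$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\varepsilon\ne0$ and $\sigma,\sigma'\in[0,1]$. Consider the vectors $z$ for which $\varphi_z$ has two distinct critical points of latitudes $\sigma$ and $\sigma'$. Up to the rotations $\rho_\theta$, these vectors lie on finitely many lines through the origin.*

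Let $Q$ be the convex hull of the image of $\varphi$, and let $h(z):=\max_s\varphi_z(s)$ be its support function. Define the open cone
$$\mathcal L:=\{z:\ h(-z)>\tfrac74\,h(z)\}.$$

**Lemma 2.** *For all sufficiently small $|\varepsilon|$ the following hold:*

1. *The origin is an interior point of $Q$.*
2. *If $z\notin\mathcal L$ is non-zero, then $\varphi_z$ has a unique maximizer, and this is a non-degenerate critical point.*
3. *Every extreme point of $Q^\circ$ lies in $\mathcal L$.*

*Proof.* Let first $\varepsilon=0$ and $z\neq0$. Then $\varphi_z$ is a non-zero quadratic form of trace zero on $\mathbb C\times\mathbb R=\mathbb R^3$. Its eigenvalues $\mu_1\ge\mu_2\ge\mu_3$ satisfy $h(z)=\mu_1>0$ and $h(-z)=-\mu_3$. By continuity, $h$ stays positive on the unit sphere for small $|\varepsilon|$. This proves the first claim.

If $\mu_1=\mu_2$, then $h(-z)=2h(z)$, so $z\in\mathcal L$. Hence $\mu_1$ is simple for $z\notin\mathcal L$, which is the second claim for $\varepsilon=0$. Having a unique, non-degenerate maximizer is an open condition in the $C^2$ topology. The pairs $(\varepsilon,z)$ with $|\varepsilon|\le1$, $\|z\|=1$, and $z\notin\mathcal L$ form a compact set. So the second claim holds for all small $|\varepsilon|$.

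For the third claim, let $z\notin\mathcal L$ be a boundary point of $Q^\circ$, so that $h(z)=1$. Let $s$ maximize $\varphi_z$. The conditions $\varphi_v(s)=0$ and $d\varphi_v(s)=0$ are three linear equations in $v\in\mathbb R^4$, so they have a solution $v\ne0$. For small $|\tau|$, the function $\varphi_{z+\tau v}$ attains its maximum near $s$ and has only one critical point there. That critical point is $s$. Hence $h(z+\tau v)=1$, and $z$ is not extreme. ∎

From now on we fix an $\varepsilon\neq0$ for which Lemma 2 holds.

## 4. An Analysis for 5-Dimensional Spindles.

**Definition 2.** A polytope $R\subseteq\mathbb C^2$ with $0$ in its interior is *$\delta$-admissible* if its Hausdorff distance from $Q$ is at most $\delta$ and all its outer facet normals lie in $\mathcal L$.

Rational $\delta$-admissible polytopes exist for every $\delta>0$. Indeed, $Q^\circ$ is a limit of convex hulls of finitely many of its extreme points. By Lemma 2 these points lie in the open set $\mathcal L$, so they can be replaced by nearby rational points of $\mathcal L$. The polars of the resulting polytopes converge to $Q$.

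The next lemma says that a walk cannot make progress in $W$ unless $|u_2|$ or $|u'_2|$ changes.

**Lemma 3.** *For every $\eta>0$ there is $\delta\in(0,1]$ such that every $\delta$-admissible polytope $R$ has the following properties:*

1. *If an edge $E$ of $\mathcal S_R$ contains an apex, then $t(E)\cap W=\emptyset$.*
2. *Let $\sigma,\sigma'\in\mathbb R$, and let $X$ be the union of all faces $F(u,u')$ with $\big||u_2|-\sigma\big|\le\delta$ and $\big||u'_2|-\sigma'\big|\le\delta$. Then $t(X)$ contains no subinterval of $W$ of length $\eta$.*

*Proof.* Let $h_R$ be the support function of $R$. An edge at the lower apex has direction $(v,h_R(v))$, where $v$ is an outer unit facet normal of $R$. It ends at level
$$\frac{h_R(v)}{h_R(v)+h_R(-v)}.$$
We have $v\in\mathcal L$, and $h$ is bounded away from zero on the unit sphere. So $h_R(-v)>\frac32h_R(v)$ if $\delta$ is small, and the edge ends below level $2/5$. By central symmetry, the edges at the upper apex stay above level $3/5$.

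Suppose the second property fails along a sequence $\delta_j\to0$, with polytopes $R_j$, numbers $\sigma_j,\sigma_j'$, and sets $X_j$. After passing to a subsequence, we have $\sigma_j\to\sigma$ and $\sigma'_j\to\sigma'$, and all sets $t(X_j)$ contain one interval $J\subseteq W$ of positive length.

Fix $t\in J$. For each $j$, choose a point of $X_j$ at level $t$, together with a face $F(\cdot,\cdot)$ from the definition of $X_j$ that contains it. Taking limits along a further subsequence gives $z\in\mathbb C^2$ and $u,u'\in Q$ with
$$h(z)=\langle u,z\rangle=t,\qquad h(-z)=\langle u',-z\rangle=1-t,\qquad |u_2|=\sigma,\qquad |u_2'|=\sigma'.$$
Since $t\in W$, neither $z$ nor $-z$ lies in $\mathcal L$. By Lemma 2, $\varphi_z$ has a unique maximizer $s$ and a unique minimizer $s'$. Hence $u=\varphi(s)$ and $u'=\varphi(s')$. So $s$ and $s'$ are distinct critical points of $\varphi_z$ of latitudes $\sigma$ and $\sigma'$.

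The quotient $h(z)/(h(z)+h(-z))$ is invariant under positive scaling and under $\rho_\theta$. By Lemma 1, it takes only finitely many values on such vectors $z$. But we have just shown that it takes every value $t\in J$. This is a contradiction. ∎

## 5. Proof of Theorem 3.

We lift the bound from edges to $k$-dimensional faces by forcing $k$ copies of $\mathcal S_R$ to be at the same level.

**Lemma 4.** *Let $K_1,\dots,K_r$ be polytopes with $0$ in their interiors, where $r\ge k$. Put $K:=K_1\times\dots\times K_r$ and $\mathcal S_i:=\mathcal S[K_i,-K_i]$. Let $F$ be a face of $\mathcal S[K,-K]$ of dimension at most $k$ on which the level is not constant. Then, for some $i\le k$, there is an edge $E$ of $\mathcal S_i$ with $t(F)\subseteq t(E)$.*

*Proof.* We have
$$\mathcal S[K,-K]=\{(z^1,\dots,z^r,t):\ (z^i,t)\in\mathcal S_i\text{ for all }i\}.$$
Choose a relative interior point of $F$, and let $F_i$ be the face of $\mathcal S_i$ that has the $i$-th projection of this point in its relative interior. The conditions $(z^i,t)\in F_i$ for all $i$ define a face with the chosen point in its relative interior. That face is therefore $F$. The level is not constant on any $F_i$, so
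$$k\ge\dim F=1+\sum_{i=1}^r(\dim F_i-1),$$
and all summands are non-negative. Hence $\dim F_i=1$ for some $i\le k$. Take $E=F_i$. ∎

*Proof of Theorem 3.* Let $\eta>0$, take $\delta$ from Lemma 3, and let $R$ be rational and $\delta$-admissible. By (F1), each edge $E$ of $\mathcal S_R$ contains an apex or lies in some $F(u,u')$. In both cases Lemma 3 shows that $t(E)\cap W$ has length at most $\eta$.

Let $K$ be the product of $k$ copies of $R^\circ$ and $n-4k-1$ copies of $[-1,1]$. Since $K$ is rational, $\mathcal S[K,-K]$ is an $n$-dimensional spindle of the form $\mathcal S(A,e_n)$. By Lemma 4 and (1), it satisfies $\lambda_k\ge1/(5\eta)$. As $\eta$ was arbitrary, the theorem follows. ∎

## 6. Proof of Theorem 4.

We now keep $\delta$ fixed and subdivide the boundary of an admissible polytope into thin layers on which $|u_2|$ is almost constant. Each layer adds only a bounded number of vertices.

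Take $\delta$ from Lemma 3 with $\eta=1/5$. Every $\delta$-admissible polytope lies in $\{u:|u_2|\le2\}$. Choose a finite set $\Omega=-\Omega$ of rational points of the unit disc such that the function $f(u):=\max_{w\in\Omega}\langle w,u_2\rangle$ satisfies
$$|u_2|-\delta/2\le f(u)\le|u_2|\qquad\text{whenever }|u_2|\le2.\tag{2}$$

**Lemma 5.** *There is a constant $C$ such that, for every integer $N\ge1$, there is a rational $\delta$-admissible polytope $R_N$ with at most $CN$ vertices, on each facet of which $f$ varies by at most $1/N$.*

*Proof.* Fix a rational $(\delta/2)$-admissible polytope $R_0$. Write $R_0=\{u:g(u)\le1\}$ with $g(u)=\max_{v\in V}\langle v,u\rangle$, where $V\subseteq\mathcal L$ is finite and rational. Define
$$\Psi_N(x):=\frac1N\sum_{i=0}^{2N}\max\{0,\ x-i/N\}.$$
This function is convex and piecewise affine, its slopes lie in $[0,3]$, and $0\le\Psi_N\le6$ on $[0,2]$. For a small rational $\gamma>0$, put
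$$R_N:=\{u:\ g(u)+\gamma\,\Psi_N(f(u))\le1\}.$$
This is the polytope defined by the inequalities
$$\langle v,u\rangle+\gamma\,\ell(\langle w,u_2\rangle)\le1,\tag{3}$$
where $v\in V$, $w\in\Omega$, and $\ell$ is an affine piece of $\Psi_N$. We have $(1-6\gamma)R_0\subseteq R_N\subseteq R_0$, and each normal vector in (3) is within distance $3\gamma$ of $V$. Since $\mathcal L$ is open, we can fix $\gamma$, independently of $N$, so that $R_N$ is $\delta$-admissible.

If (3) is tight at $u\in R_N$, then $\ell(f(u))=\Psi_N(f(u))$, because $\ell$ is non-decreasing and $\ell\le\Psi_N$. As $f(u)\in[0,2]$, this confines $f(u)$ to an interval of length at most $1/N$ that depends only on $\ell$.

Finally, $R_N$ is the union of the $2N|\Omega|$ polytopes
$$\{u\in R_N:\ f(u)=\langle w,u_2\rangle\in[i/N,(i+1)/N]\},\qquad w\in\Omega,\quad 0\le i<2N.$$
Each of them is defined by at most $|V|+|\Omega|+1$ linear inequalities, so its number of vertices is bounded independently of $N$. Every vertex of $R_N$ is a vertex of one of them. ∎

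*Proof of Theorem 4.* Consider a shortest edge path between the apices of $\mathcal S_{R_N}$. Let $E_1,\dots,E_r$ be its edges other than the first and the last. They contain no apex, so by (F1) we can choose vertices $u^i,\bar u^i$ of $R_N$ with $E_i\subseteq F(u^i,\bar u^i)$. By the first part of Lemma 3, the levels of $E_1,\dots,E_r$ cover $W$.

Let $(z,t)$ be the common vertex of $E_i$ and $E_{i+1}$. Both $u^i$ and $u^{i+1}$ maximize the non-zero function $\langle\cdot,z\rangle$ over $R_N$, so they lie on a common facet. By Lemma 5, $|f(u^i)-f(u^{i+1})|\le1/N$. In the same way, $|f(\bar u^i)-f(\bar u^{i+1})|\le1/N$.

Suppose $r\le\delta N/2$, and put $\sigma:=f(u^1)$ and $\sigma':=f(\bar u^1)$. By (2), every $|u^i_2|$ is within $\delta$ of $\sigma$, and every $|\bar u^i_2|$ is within $\delta$ of $\sigma'$. This contradicts the second part of Lemma 3. Hence
$$\lambda_1(\mathcal S_{R_N})>\delta N/2 .$$
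The spindle $\mathcal S_{R_N}$ equals $\mathcal S(A,e_5)$ for an integral matrix $A$ with at most $CN$ rows. Given a large $m$, take $N=\lfloor m/C\rfloor$ and repeat rows until there are $m$ of them. ∎

## 7. The Case of Arbitrary Spindles.

This section proves Theorem 5. Without central symmetry, $K$ and $K'$ may be stretched in complementary subspaces. Such a stretching is used for $n=5$ in [5]. We take both polytopes close to round cylinders, and we subdivide their boundaries according to two matrix-valued functions. Below, $\mathbb S^{d-1}$ denotes the unit sphere of $\mathbb R^d$.

**Lemma 6.** *Let $q=k+1$. Suppose that $p\ge2k+2\lfloor\sqrt k\rfloor$, or that $p\ge 2k$ and $k\in\{1,2,4,8\}$. Then there are continuous maps*
$$B:\mathbb S^{q-1}\to\mathbb R^{p\times p}\qquad\text{and}\qquad B':\mathbb S^{p-1}\to\mathbb R^{1\times q}$$
*whose values all have kernels of dimension at least $k$, such that no pair $(\xi,\omega)\in\mathbb S^{p-1}\times\mathbb S^{q-1}$ satisfies both $B(\omega)\xi=0$ and $B'(\xi)\omega=0$.*

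*Proof.* We first find a linear map $M$ from $\mathbb R^q$ to the symmetric $p\times p$ matrices such that $M(\omega)$ has at least $k$ positive eigenvalues for all $\omega\ne0$. We may pad with zero rows and columns, so it is enough to treat the smallest $p$.

Let $d=k+\lfloor\sqrt k\rfloor$. The $d\times d$ matrices of rank less than $k$ form an algebraic cone of codimension $(d-k+1)^2\ge q$. So a generic linear map $G:\mathbb R^q\to\mathbb R^{d\times d}$ has $\operatorname{rank}G(\omega)\ge k$ for all $\omega\neq0$. If $k\in\{1,2,4,8\}$, write $\omega=(\alpha,a)\in\mathbb R\times\mathbb R^k$, and let $L_a$ be left multiplication by $a$ in the real numbers, complex numbers, quaternions, or octonions. In the two cases, take
$$M(\omega)=\begin{pmatrix}0&G(\omega)\\G(\omega)^\top&0\end{pmatrix}\qquad\text{and}\qquad M(\omega)=\begin{pmatrix}\alpha I&L_a\\L_a^\top&-\alpha I\end{pmatrix}.$$
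The first matrix has $\operatorname{rank}G(\omega)$ positive eigenvalues. The second has trace zero and square $\|\omega\|^2I$, so it has $k$ positive eigenvalues.

Let $c>0$ be the minimum over $\mathbb S^{q-1}$ of the $k$-th largest eigenvalue of $M(\omega)$. Obtain $B(\omega)$ by applying the function $x\mapsto\max\{c-x,0\}$ to the eigenvalues of $M(\omega)$. Then $B$ is continuous, the kernel of $B(\omega)$ has dimension at least $k$, and $\xi^\top M(\omega)\xi\ge c$ for every unit vector $\xi$ in this kernel. Let $B'(\xi)$ be the linear form $\omega\mapsto\xi^\top M(\omega)\xi$. ∎

The next lemma turns such a map into a polytope. The difficulty is that nearby values of $B$ have different kernels, so the subdivisions of neighbouring facets could combine to create small faces. We prevent this with the local lemma [4]: if each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $D\ge1$ of the others, and $4\pi D\le1$, then with positive probability none of them occurs.

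**Lemma 7.** *Let $p>k$ and $q\ge2$. Let $B$ be a continuous map from $\mathbb S^{q-1}$ to matrices of a fixed size with $p$ columns. Suppose each $B(\omega)$ has rows of norm at most one and a kernel of dimension at least $k$. For every $\eta>0$ there is a polytope*
$$K\subseteq\{(x,y)\in\mathbb R^p\times\mathbb R^q:\ \|y\|\le1+\eta\}$$
*with $0$ in its interior such that the following hold:*

1. *No face of $K$ of dimension less than $k$ contains a point $(x,y)$ with $\|x\|\le2$.*
2. *If $(x,y)$ and $(\tilde x,\tilde y)$ lie on a common facet of $K$ and $\|x\|,\|\tilde x\|\le2$, then some $\omega\in\mathbb S^{q-1}$ satisfies*
$$\|y-\omega\|\le\eta,\qquad\|\tilde y-\omega\|\le\eta,\qquad\|B(\omega)(x-\tilde x)\|_\infty\le\eta .$$

*Proof.* Let $\delta\in(0,\eta/4]$ be small. Perturb a maximal $\delta$-separated subset of $\mathbb S^{q-1}$ into general position. This gives unit vectors $\omega_i$ at mutual distances at least $\delta/2$ such that every unit vector is within $2\delta$ of one of them and the polytope
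$$P:=\{y:\ \langle\omega_i,y\rangle\le1\text{ for all }i\}$$
is simple. If $y$ lies on the $i$-th facet of $P$, then no $\omega_j$ is closer to $y/\|y\|$ than $\omega_i$. So $\|y-\omega_i\|\le3\delta$ for small $\delta$. By a packing argument, the number of facets meeting a given facet is bounded independently of $\delta$.

Partition $[-2,2]$ into intervals of equal length $\ell\le\eta/2$, where $\ell$ does not depend on $\delta$. For each $i$, each row $b$ of $B(\omega_i)$, and each interval of the partition, choose a point $\theta$ of the interval uniformly and independently. Let $\Phi_i$ be the resulting family of affine functions $x\mapsto\langle b,x\rangle-\theta$.

Consider $p-k+1$ of these functions, say $\langle b_j,x\rangle-\theta_j$, such that the corresponding facets of $P$ have a common point. Call it a *bad event* if they all vanish at some $x$ with $\|x\|\le2$. By uniform continuity, each $b_j$ is within $\gamma$ of a row $\bar b_j$ of one matrix $B(\omega)$, where $\gamma=\gamma(\delta)\to0$ as $\delta\to0$. This matrix has rank at most $p-k$, so $\sum_j\alpha_j\bar b_j=0$ for some coefficients with $\max_j|\alpha_j|=1$. The bad event implies
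$$\Big|\sum_j\alpha_j\theta_j\Big|=\Big|\sum_j\alpha_j\langle b_j-\bar b_j,x\rangle\Big|\le2p\gamma,$$
which has probability at most $4p\gamma/\ell$. The number of bad events sharing a random variable with a given one is bounded independently of $\delta$. By the local lemma, we can fix $\delta$ and all the points $\theta$ so that no bad event occurs.

For a small $\kappa>0$, define
$$K:=\Big\{(x,y):\ \|x\|_\infty\le3,\ \ \langle\omega_i,y\rangle+\kappa\sum_{\phi\in\Phi_i}|\phi(x)|\le1\text{ for all }i\Big\}.$$
This is a polytope contained in $\mathbb R^p\times P$, with $0$ in its interior. For $(x,y)\in K$, let $I$ be the set of indices $i$ whose constraint is tight. By compactness, if $\kappa$ is small enough, then at every point of $K$ the facets of $P$ indexed by $I$ have a common point, and $\|y-\omega_i\|\le4\delta\le\eta$ for $i\in I$. Since $P$ is simple, the vectors $\omega_i$ with $i\in I$ are linearly independent.

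To prove the first property, let $(x,y)\in K$ with $\|x\|\le2$. At most $p-k$ functions from the families $\Phi_i$, $i\in I$, vanish at $x$. Choose a $k$-dimensional affine subspace through $x$ on which those functions vanish. On this subspace, and near $x$, the sums $\sum_{\phi\in\Phi_i}|\phi|$ with $i\in I$ are affine. By linear independence, we can let $y$ depend affinely on $x$ so that the constraints in $I$ remain tight. So $(x,y)$ is a relative interior point of a $k$-dimensional convex subset of $K$, and every face containing it has dimension at least $k$.

For the second property, the common facet is not given by $\|x\|_\infty\le 3$. So it is defined by an index $i$ and a choice of sign for each $\phi\in\Phi_i$. Thus the $i$-th constraint is tight at both points, and no $\phi\in\Phi_i$ has strictly opposite signs at $x$ and $\tilde x$. For each row $b$ of $B(\omega_i)$, the numbers $\langle b,x\rangle,\langle b,\tilde x\rangle\in[-2,2]$ therefore differ by at most $2\ell\le\eta$. Take $\omega=\omega_i$. ∎

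*Proof of Theorem 5.* For the first part we may assume $n>k$. For a vertex $v$, let $d(v)$ be the dimension of the smallest face containing $v$ and the first apex. Define $d'(v)$ in the same way for the second apex. Then $n-d(v)$ is the rank of the normals of the facets containing $v$ and the first apex, and similarly for $d'(v)$. Every facet through $v$ contains an apex, so $d(v)+d'(v)\le n$.

Along an edge path between the apices, $d$ starts at $0$ and ends at $n$. So the path has an edge $[v,w]$ with $d(v)\le k<d(w)$. Then $d'(w)\le n-k-1\le k$. The two corresponding faces and the edge $[v,w]$ form a $k$-walk.

For the second part, put $q=k+1$ and $p=n-k-2$. Take $B$ and $B'$ from Lemma 6, scaled so that all rows have norm at most one. By compactness,
$$\mu:=\min_{\xi,\omega}\ \max\big\{\|B(\omega)\xi\|_\infty,\ |B'(\xi)\omega|\big\}>0 .$$
Let $0<\eta\le1/3$. Apply Lemma 7 to $B$ to obtain $K$. Apply it to $B'$, with the roles of $x$ and $y$ exchanged, to obtain $K'$. The spindle $\mathcal S[K,K']$ has dimension $n$. Each of its points $(x,y,t)$ with $t\in W$ satisfies
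$$\|x\|\le(1+\eta)(1-t)\le2t\qquad\text{and}\qquad\|y\|\le(1+\eta)t\le2(1-t).$$

Let $F$ be a face of dimension at most $k$, and let $(x,y,t)$ and $(\tilde x,\tilde y,\tilde t)$ be points of $F$ with $t,\tilde t\in W$. By (F2) and the first part of Lemma 7, $F$ contains no apex. By (F1), it lies in a lower and in an upper facet. The second part of Lemma 7 now gives unit vectors $\omega$ and $\xi$ with the following properties. The points $y/t$ and $\tilde y/\tilde t$ are within $\eta$ of $\omega$, the points $x/(1-t)$ and $\tilde x/(1-\tilde t)$ are within $\eta$ of $\xi$, and
$$\Big\|B(\omega)\Big(\frac xt-\frac{\tilde x}{\tilde t}\Big)\Big\|_\infty\le\eta,\qquad\Big|B'(\xi)\Big(\frac y{1-t}-\frac{\tilde y}{1-\tilde t}\Big)\Big|\le\eta .$$
Since $(1-t)/t\le3/2$ on $W$, the vector $x/t-\tilde x/\tilde t$ is within $3\eta$ of $(1/t-1/\tilde t)\,\xi$. Hence
$$|t-\tilde t|\cdot\|B(\omega)\xi\|_\infty\le|1/t-1/\tilde t|\cdot\|B(\omega)\xi\|_\infty\le4\eta .$$
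In the same way, $|t-\tilde t|\cdot|B'(\xi)\omega|\le4\eta$. Therefore $|t-\tilde t|\le4\eta/\mu$, and (1) gives $\lambda_k\ge\mu/(20\eta)$. Letting $\eta$ tend to zero completes the proof. ∎

## Appendix A. The tangent planes of the twisted projective plane.

Here we prove Lemma 1, so $\varepsilon\ne0$ throughout. Parametrize the points of positive latitude by $\zeta=\mathrm e^{\mathrm i\theta}\sin\alpha$ and $c=\cos\alpha$ with $0<\alpha\le\pi/2$. Then $\sigma=\sin^2\alpha$ and
$$\varphi=\rho_\theta\big(\sin2\alpha,\ \sigma\,\mathrm e^{\mathrm i\varepsilon\sigma}\big).$$
The angle $\theta$ is determined modulo $2\pi$ if $\sigma<1$, and modulo $\pi$ if $\sigma=1$. Let $T(s)$ be the real span of
$$X:=\partial_\alpha\varphi=\rho_\theta\big(2(1-2\sigma),\ (1+\mathrm i\varepsilon\sigma)\,\mathrm e^{\mathrm i\varepsilon\sigma}\sin2\alpha\big),\qquad Y:=\partial_\theta\varphi=\rho_\theta\big(\mathrm i\sin2\alpha,\ 2\mathrm i\sigma\,\mathrm e^{\mathrm i\varepsilon\sigma}\big).$$
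The point $s$ is critical for $\varphi_z$ if and only if $z\perp T(s)$.

We record the bivector $X\wedge Y$ by two real and two complex Plücker coordinates. Using $\sin^22\alpha=4\sigma(1-\sigma)$, we find
$$\begin{aligned}
p_1&:=\operatorname{Im}(\bar X_1Y_1)&&=2(1-2\sigma)\sin2\alpha,\\
p_2&:=\operatorname{Im}(\bar X_2Y_2)&&=2\sigma\sin2\alpha,\\
p_3&:=\bar X_1Y_2-X_2\bar Y_1&&=4\mathrm i\sigma\,\mathrm e^{\mathrm i\varepsilon\sigma}\big(2-3\sigma+\mathrm i\varepsilon\sigma(1-\sigma)\big)\,\mathrm e^{\mathrm i\theta},\\
p_4&:=X_1Y_2-X_2Y_1&&=-4\mathrm i\sigma^2\,\mathrm e^{\mathrm i\varepsilon\sigma}\big(1+\mathrm i\varepsilon(1-\sigma)\big)\,\mathrm e^{3\mathrm i\theta}.
\end{aligned}$$
For $0<\sigma\le1$, both $p_3$ and $p_4$ are non-zero. In particular, $T(s)$ is a plane. This is the only place where the twist is needed: for $\varepsilon=0$, the coordinate $p_3$ vanishes at $\sigma=2/3$.

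**Proposition 1.** *If $s\neq s'$ have positive latitudes, then $T(s)\ne T(s')$.*

*Proof.* Suppose $T(s)=T(s')$, and mark the quantities belonging to $s'$ by a prime. Then $(p_1',\dots,p_4')=\tau\,(p_1,\dots,p_4)$ for some real $\tau\ne0$. We have $p_2=0$ exactly when $\sigma=1$, and otherwise $p_1/p_2=1/\sigma-2$. Hence $\sigma=\sigma'$.

If $\sigma<1$, then $p_2'=p_2\neq 0$ forces $\tau=1$, and $p_3'=p_3\ne0$ gives $\theta\equiv\theta'$ modulo $2\pi$. If $\sigma=1$, then $p_3'/p_3$ is real, which gives $\theta\equiv\theta'$ modulo $\pi$. In both cases $s=s'$. ∎

**Proposition 2.** *Fix a point $s$ of positive latitude and a number $\sigma'\in(0,1]$. Only finitely many points $s'$ of latitude $\sigma'$ satisfy $T(s)+T(s')\ne\mathbb R^4$.*

*Proof.* Laplace expansion in the coordinates $z_1,\bar z_1,z_2,\bar z_2$ gives the real determinant
$$\det(X,Y,X',Y')=p_1p_2'+p_2p_1'+\tfrac12\operatorname{Re}\big(p_4\bar p_4'-p_3\bar p_3'\big).$$
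As a function of $\theta'$, this is a trigonometric polynomial with frequencies $0$, $1$, and $3$. Its term of frequency $3$ has amplitude $\frac12|p_4||p_4'|\ne0$. So it has finitely many zeros modulo $2\pi$. ∎

*Proof of Lemma 1.* Near the point of latitude zero we have $\varphi=(2\zeta,0)+O(|\zeta|^2)$. This point is therefore critical for $\varphi_z$ only if $z_1=0$. Up to the rotations $\rho_\theta$, all such $z$ lie on one line. So we may assume $\sigma,\sigma'>0$.

Let $s\ne s'$ be critical points of $\varphi_z$ of latitudes $\sigma$ and $\sigma'$, where $z\ne0$. After a rotation, $s$ is the point of latitude $\sigma$ with $\theta=0$. The vector $z$ is orthogonal to $T(s)+T(s')$, so Proposition 2 leaves finitely many choices for $s'$. For each of them, $T(s)+T(s')$ has dimension at least three by Proposition 1. This determines the line spanned by $z$. ∎
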